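# The Smallest Quadratic Majorizer of the Cox Partial Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many majorization-minimization algorithms, including the MM-DUST algorithm of Chen and Chen (2025), need one matrix that dominates the Hessian of the loss everywhere. The best such matrix is classical for logistic regression, but only bounds have been available for Cox regression. We determine it asymptotically for Gaussian covariates in every dimension $p\ge2$, under the proportional hazards model with independent censoring. With $n$ subjects and $k$ events, the best constant is asymptotic to $k(p-1)(\log\log n)/2$ for fixed $p$, and to $kp/2$ for $p\gg\log n$. One formula covers all regimes, with a transition at $p\approx4\log n$. The signal, baseline hazard and censoring enter only through $k$. The constant is governed by the longest edge of the convex hull of the covariates. For $p=o(n)$, no majorizing matrix has asymptotically smaller geometric-mean curvature, so every algorithm with a fixed quadratic majorizer suffers an unbounded slowdown.

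## 1 Introduction

Quadratic majorization reduces a penalized likelihood problem to a sequence of penalized least squares problems. For a convex loss $f$, it requires a matrix $M$ such that
$$M\succeq\nabla^2f(\beta)\quad\text{for all }\beta\in\mathbb R^p.\tag{1}$$
We call such a matrix a *majorizer*. Its inverse acts as a step size, so it should be as small as possible. For logistic regression, $X^{\rm T}X/4$ satisfies (1), with equality at $\beta=0$.

The Cox model has no comparable answer. Curvature bounds for it go back to Böhning and Lindsay (1988). Writing $\mathcal R_s$ for the risk set of event $s$, Yang and Zou (2013) bounded the $j$th diagonal entry of the Hessian by
$$m_j^*=\frac14\sum_s\Big(\max_{i\in\mathcal R_s}x_{ij}-\min_{i\in\mathcal R_s}x_{ij}\Big)^2.$$
Liu, Zhang and Rudin (2024) use the same bound, together with one for third derivatives. To trace generalized lasso paths, Chen and Chen (2025) need to dominate the whole Hessian. They prove that $(\sum_jm_j^*)I$ does so, and suggest $(c\max_jm_j^*)I$ in practice, with $c$ left to the user. This raises the question studied here: **how small can a majorizer of the Cox loss be?**

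Two other literatures are related. Each risk set contributes the covariance of an exponentially tilted empirical measure, and a bound over all tilts is what Eldan and Shamir (2020) call semi-log-concavity. Tilts of Gaussian samples also arise in self-attention, where Yang (2026) estimates their partition functions up to factors $n^{o(1)}$. For fixed $p$, we need precision $(\log n)^{o(1)}$. In stochastic geometry, the boundary of a Gaussian polytope (Bárány and Vu, 2007; Calka and Yukich, 2015), its neighborliness (Donoho and Tanner, 2009) and its diameter (Matthews and Rukhin, 1993) have been studied closely. We know of no earlier sharp result on its longest edge, or on the supremum of the tilted covariance.

We answer the question with matching upper and lower bounds, using three ideas. First, a strong tilt can put all the weight on the two ends of an edge of the convex hull. Second, we truncate the weights of an arbitrary tilt and show that everything below the truncation level can be collapsed to one point. The remaining points lie outside a floating body, a device from Bárány and Larman (1988), and we control their distances by counting. Third, nearly longest edges occur in enough directions to constrain the determinant of every majorizer.

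Section 2 gives the geometry and the model. Section 3 states the results and their consequences for algorithms, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2 Curvature & Geometry of the Cox Loss

### 2.1 Majorizers and Edges

Let $\mathcal D$ index the $k$ observed events. The loss and its Hessian are
$$f(\beta)=\sum_{s\in\mathcal D}\Big(-x_s^{\rm T}\beta+\log\sum_{i\in\mathcal R_s}e^{x_i^{\rm T}\beta}\Big),\qquad \nabla^2f(\beta)=\sum_{s\in\mathcal D}\operatorname{Cov}_\beta(\mathcal R_s).$$
Here $\operatorname{Cov}_\beta(\mathcal R)$ is the covariance of the points $x_i$, $i\in\mathcal R$, under weights $\pi_i\propto e^{x_i^{\rm T}\beta}$. Put
$$\mathcal V(\mathcal R)=\sup_\beta\lambda_{\max}\{\operatorname{Cov}_\beta(\mathcal R)\}.$$
Call $\{i,j\}$ an *edge* if some linear function is maximized over the sample exactly at $x_i$ and $x_j$.

**Lemma 2.1.** *We have $\mathcal V(\mathcal R)\le\operatorname{diam}\{x_i:i\in\mathcal R\}^2/4$. If $\{i,j\}$ is an edge and $k_{ij}$ risk sets contain both subjects, every majorizer satisfies*
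$$M\succeq \frac{k_{ij}}4(x_i-x_j)(x_i-x_j)^{\rm T}.$$

For Gaussian data in fixed dimension, the diameter bound is of order $\log n$ per event, while the edge bound turns out to be of order $\log\log n$. We will show that the edge bound is the sharp one.

### 2.2 Sampling Model

Subjects are independent, with $x_i\sim N_p(0,\Sigma)$ and $\Sigma\succ0$. The dimension $p=p_n\ge2$ is an arbitrary sequence. Given $x_i$, the failure time $T_i$ has cumulative hazard $\Lambda_0(t)e^{\theta^{\rm T}x_i}$, where $\Lambda_0$ is continuous and nondecreasing from $[0,\infty)$ onto itself. The censoring time $T_i^c\in(0,\infty]$ is independent of $(x_i,T_i)$.

The baseline hazard, the censoring law and the signal strength $\gamma=(\theta^{\rm T}\Sigma\theta)^{1/2}\ge0$ do not depend on $n$. We assume $\kappa=P(T_i\le T_i^c)>0$, so that $k/n\to\kappa$ in probability.

We measure the smallest majorizer in two ways:
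$$L^*=\min\{L:L\Sigma\text{ satisfies (1)}\},\qquad L^{\det}=\inf_{M\text{ satisfying (1)}}\det(\Sigma^{-1}M)^{1/p}.$$
Clearly $L^{\det}\le L^*$. When $\Sigma=I$, $L^*$ is the Lipschitz constant of $\nabla f$, and it is the best valid constant for MM-DUST.

## 3 The Smallest Majorizer

### 3.1 Main Results

Set $q=p-1$, $N=\log n$ and $\xi=4N/q$. Define
$$\mathcal I(t)=t-1-\log t,\qquad \psi(\xi)=\begin{cases}\xi,&\xi\le1,\\1+\log\xi,&\xi\ge1.\end{cases}$$
Let $\tau>1$ solve $\mathcal I(\tau)=\psi(\xi)$, and put $\Theta=q\tau$. For random quantities, $\sim$ means that the ratio tends to one in probability as $n\to\infty$.

**Theorem 3.1.** *Under the model of Section 2.2, for every sequence $p_n\ge2$,*
$$L^*\sim\frac{k\Theta}{2}.$$
*Moreover, the largest value $\ell_n$ of $\|\Sigma^{-1/2}(x_i-x_j)\|$ over all edges satisfies $\ell_n^2\sim2\Theta$. Thus $L^*\sim k\ell_n^2/4$.*

| Dimension | Asymptotic value of $L^*/k$ |
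|---|---|
| $p$ fixed | $\frac{p-1}{2}\log\log n$ |
| $p\to\infty$, $p=o(\log n)$ | $\frac p2\log\frac{\log n}{p}$ |
| $p\sim a\log n$ | $\frac{a\tau}{2}\log n$, where $\mathcal I(\tau)=\psi(4/a)$ |
| $p/\log n\to\infty$ | $p/2$ |

The change of formula at $q=4\log n$ matches the dimension at which a typical pair becomes an edge (cf. Donoho and Tanner, 2009). Above it, the diameter bound is asymptotically sharp.

One might hope to do better with a matrix adapted to the data. The next theorem rules this out.

**Theorem 3.2.** *If also $p=o(n)$, then $L^{\det}\sim k\Theta/2$.*

For $p=o(n)$, the matrix $X^{\rm T}X/n$ approximates $\Sigma$ with vanishing relative error. The Cox counterpart of the logistic majorizer $X^{\rm T}X/4$ is therefore asymptotically $\{k\Theta/(2n)\}X^{\rm T}X$.

### 3.2 Algorithmic Convergence

Without a penalty, the majorization-minimization update is $\beta\mapsto\beta-M^{-1}\nabla f(\beta)$. Its Jacobian is $I-M^{-1}\nabla^2f(\beta)$. Let $A(\beta)=\operatorname{tr}\{\Sigma^{-1}\nabla^2f(\beta)\}/(kp)$ be the average curvature per event.

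**Corollary 3.3.** *Let $p=o(n)$ and $\eta>0$. With probability tending to one, for every majorizer $M$ and every $\beta$, the Jacobian has an eigenvalue of at least*
$$1-(2+\eta)A(\beta)/\Theta.$$
*Here $A(\theta)=O_P(1)$. If $p/\log n\to\infty$, then $\sup_\beta A(\beta)\le1+o_P(1)$.*

In particular, for $\log n\ll p\ll n$, no fixed majorizer gives a local contraction factor better than $1-(2+o_P(1))/p$.

### 3.3 Implementation Issues

The two choices of Chen and Chen (2025) can now be compared with the optimum. We do so in the simplest setting.

**Corollary 3.4.** *Suppose $\Sigma=I$, $\gamma=0$ and $\log p=o(\log n)$. Then*
$$\frac{\sum_jm_j^*}{L^*}\sim\frac{4p\log n}{\Theta},$$
*and the smallest $c$ for which $(c\max_jm_j^*)I$ is a majorizer satisfies $c\sim\tau/\xi$.*

The guaranteed choice is thus too large by a factor asymptotic to $4\log n$ when $p\gg\log n$. In that regime, no fixed $c$ makes the shortcut valid.

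For $p\sim a\log n$, the choice $c=1$ is valid with probability tending to one if $a<a_0$, and invalid with probability tending to one if $a>a_0$. Here $a_0=4/\xi_0\approx0.747$, where $\xi_0>1$ solves $\xi_0=2+2\log\xi_0$.

## 4 Discussion

The worst-case curvature of the Cox loss comes from two long-surviving subjects who form a long edge. Nested risk sets let this one pair contribute at almost every event. Logistic regression has no such effect, because each subject appears in only one term.

The results are asymptotic, and the iterated logarithm suggests slow convergence, so $k\Theta/2$ is not a finite-sample certificate. The case $p=1$ and non-Gaussian designs are not covered. The lower bounds concern a single matrix valid at all $\beta$. They do not apply to backtracking or to curvature bounds that change along the solution path, and they give a reason to prefer those methods.

## References

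Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.

Bárány, I. and Vu, V. (2007). Central limit theorems for Gaussian polytopes. *Ann. Probab.* 35.

Böhning, D. and Lindsay, B. G. (1988). Monotonicity of quadratic-approximation algorithms. *Ann. Inst. Statist. Math.* 40.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334.

Calka, P. and Yukich, J. E. (2015). Variance asymptotics and scaling limits for Gaussian polytopes. *Probab. Theory Related Fields* 163.

Chen, J. and Chen, K. (2025). Majorization-minimization dual stagewise algorithm for generalized lasso. arXiv:2501.02197.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22.

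Eldan, R. and Shamir, O. (2020). Log concavity and concentration of Lipschitz functions on the Boolean hypercube. arXiv:2007.13108.

Liu, J., Zhang, R. and Rudin, C. (2024). FastSurvival: hidden computational blessings in training Cox proportional hazards models. *NeurIPS*.

Matthews, P. C. and Rukhin, A. L. (1993). Asymptotic distribution of the normal sample range. *Ann. Appl. Probab.* 3.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, N. (2026). Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895.

Yang, Y. and Zou, H. (2013). A cocktail algorithm for solving the elastic net penalized Cox's regression in high dimensions. *Stat. Interface* 6.

# Supplement

## A Proof of Lemma 2.1 and Preliminaries

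A random variable supported on an interval of length $a$ has variance at most $a^2/4$. This gives the diameter bound. If $b$ exposes the edge $\{i,j\}$, take $\beta=tb$ and let $t\to\infty$. In each risk set containing both subjects, their weights tend to $1/2$. All other risk sets contribute positive semidefinite matrices. ∎

By a linear change of variables, we assume from now on that $\Sigma=I$ and $\theta=\gamma e_1$. Convergence in probability can be checked along subsequences. We may therefore assume that $p$ is constant or tends to infinity, and treat the ranges of $q/N$ below separately. Inequalities are asserted for large $n$.

Since $0\le\log\tau\le\tau/2$, we have $1+\psi(\xi)\le\tau\le2+2\psi(\xi)$. Hence $\Theta\to\infty$ and $q\le\Theta\le2q+8N$. When $q<4N$,
$$\log N\le q(2+\log\xi)\le\Theta\le16N.\tag{2}$$
In this range, $\Theta\sim q\log N$ if $p$ is fixed, and $\Theta/\log N\to\infty$ if $p\to\infty$. Finally, for $\eta>0$,
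$$\mathcal I((1+\eta)\tau)-\mathcal I(\tau)\ge\tau\{\eta-\log(1+\eta)\}.\tag{3}$$

## B Proof of the Upper Bound

We show that $L^*\le(1+o_P(1))k\Theta/2$. Fix $\eta>0$ and put $\tau_+=(1+\eta)\tau$.

Suppose first that $q\ge4N$. Then $n^2=e^{q\mathcal I(\tau)/2}$ and $\tau\le4$. Each $\|x_i-x_j\|^2/2$ is $\chi_p^2$, and Chernoff's bound with (3) gives
$$n^2P(\chi_p^2\ge q\tau_+)\le\sqrt{\tau_+}\,e^{-q\{\mathcal I(\tau_+)-\mathcal I(\tau)\}/2}\to0.$$
Lemma 2.1 finishes this case. **For the rest of Appendix B, assume $q<4N$.**

### B.1 The Distribution of a Risk Set

Let $v(0)=v'(0)=0$ and $v''(s)=1+Be^{\gamma s}$, where
$$B=0\ \text{ if }\gamma=0,\qquad N^{-3}\le B\le\log N\ \text{ if }\gamma>0.\tag{4}$$
Let $P$ be the law of $X=(X_1,X_\perp)$, where $X_1$ has density $e^{-v}/Z$ and $X_\perp$ is an independent $N_q(0,I)$ vector.

In B.1–B.3 we study $n'$ independent points from $P$, with $n/N^2\le n'\le n$. All estimates are uniform in $B$ and $n'$. Section B.4 shows that almost all risk sets have this form, up to translation.

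Write $a\lessapprox b$ if $a\le C(\log N)^Cb$. Constants may depend on $\gamma$, and on $p$ in arguments for fixed $p$. Define
$$u=v+\tfrac12\log v'',\qquad U(x)=u(x_1)+\tfrac12\|x_\perp\|^2.$$
The function $\log v''$ is nonnegative, convex and $\gamma$-Lipschitz. Thus $u''\ge v''\ge1$, and $U$ is nonnegative and 1-strongly convex. Also $1/Z\lessapprox1$, because $v(s)\le(1+B)s^2/2$ for $s\le0$.

**Lemma B.1.**

1. *$v'^2\lessapprox vv''$ and $vv''\lessapprox v'^2$.*
2. *$P(u(X_1)\ge t)\lessapprox e^{-t}/\sqrt t$ for $t\ge\log N$.*
3. *$Ee^{(1-\zeta)u(X_1)}\le N^2$ for $1/(4N)\le\zeta\le1$.*
4. *If $U(y)\le N$, every closed halfspace $\mathcal H$ containing $y$ satisfies $e^{-U(y)}/\sqrt N\lessapprox P(\mathcal H)$, uniformly in $p$.*

*Proof.* (1) We have $v'(s)^2=2\int_0^sv'v''$, and $v''$ is nondecreasing. This gives $v'^2\le2(1+B)vv''$ everywhere, and $v'^2\ge2vv''$ for $s<0$.

For $s>0$, convexity gives $v\le sv'$, and the explicit formulas give $v''\le(\gamma+1/s)v'$. Hence $vv''\le(1+\gamma s)v'^2$, which suffices when $\gamma s\le4\log N$. For larger $s$, (4) gives $Be^{\gamma s}\ge e^{\gamma s/4}\ge1+s^2$. Then $v$, $v'$ and $v''$ are all within constant factors of $Be^{\gamma s}$.

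(2) The set $\{u<t\}$ is an interval containing zero. At either endpoint $s$ we have $v(s)\ge t/2$, since $u\le v+\frac12\log(1+B)+\gamma\sqrt{v/2}$. By convexity and part 1, the mass beyond $s$ is at most
$$\frac{e^{-v(s)}}{Z|v'(s)|}=\frac{e^{-t}\sqrt{v''(s)}}{Z|v'(s)|}\lessapprox\frac{e^{-t}}{\sqrt t}.$$

(3) Integrating part 2 shows that the expectation is $\lessapprox N+1/\zeta$.

(4) After rotating $x_\perp$, the halfspace depends only on $(x_1,x_2)$. Dropping the other coordinates decreases $U(y)$, so we may take $p=2$. Write $x=y+(z_1/\sqrt{v''(y_1)},z_2)$ and $g=(v'(y_1)/\sqrt{v''(y_1)},y_2)$. Part 1 gives $\|g\|\lessapprox\sqrt N$.

On the set $\{\|z\|\le1,\ |g^{\rm T}z|\le1\}$, the function $v''$ is within a factor $e^\gamma$ of $v''(y_1)$. By Taylor's formula, the density of $z$ there is at least $ce^{-U(y)}/Z$. The set has area at least $c/(1+\|g\|)$. It is symmetric about zero, so at least half of it maps into $\mathcal H$. ∎

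### B.2 Bound the Outer Points

Take $K=N^5$ if $p\to\infty$. If $p$ is fixed, take $K=(\log N)^{C_0}$, with $C_0\ge5$ so large that $K$ exceeds the factor hidden in Lemma B.1(4). Define $t_0$ and the *height* $H$ by
$$n'e^{-t_0}=K^2\sqrt N,\qquad H=U-t_0.$$
Then $N/2\le t_0\le N$. Call a pair of sample points *outer* if $H\ge0$ on the segment joining them. Set
$$W=\max\Big\{0,\ \max_iH(x_i),\ \max_{\{i,j\}\text{ outer}}\tfrac12\|x_i-x_j\|^2\Big\}.$$

**Lemma B.2.** *For each $\eta>0$, $P(W>(1+\eta)\Theta)\to0$. For some constant $C_1$, $P(W>C_1\Theta)\le N^{-2}$.*

*Proof when $p\to\infty$.* Let $\zeta=\min(1/2,1/\xi)$. By (2), $\zeta N+(q/2)\log(1/\zeta)\le\Theta/2$. Markov's inequality and Lemma B.1(3) give, for $h\ge0$,
$$n'P(H\ge h)\le n'e^{-(1-\zeta)(t_0+h)}N^2\zeta^{-q/2}\le N^Ce^{(\Theta-h)/2}.\tag{5}$$

Now take independent points $x,y$, with midpoint $m$ and $\Delta=\|x-y\|^2/2$. The perpendicular coordinates contribute independent $\chi_q^2$ variables to $4U(m)$ and $\Delta$. The contributions of the first coordinate are nonnegative and satisfy
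$$4u(m_1)+\tfrac12(x_1-y_1)^2\le2u(x_1)+2u(y_1).$$
Lemma B.1(3), with $\zeta=\min(1/\xi,1/\tau_+)$, therefore yields
$$E\exp\Big\{\frac{1-1/\xi}{2}\,4U(m)+\frac{1-1/\tau_+}{2}\,\Delta\Big\}\le N^4(\xi\tau_+)^{q/2}.$$
An outer pair has $U(m)\ge t_0$. Since $2t_0/\xi\le q/2$, the expected number of outer pairs with $\Delta\ge q\tau_+$ is at most
$$N^C\exp\big[\tfrac q2\{1+\log\xi-\mathcal I(\tau_+)\}\big]\le N^Ce^{-\Theta\{\eta-\log(1+\eta)\}/2},$$
by (3). This bound and (5) prove both claims, because $\Theta/\log N\to\infty$.

*Proof when $p$ is fixed.* Use the coordinates $\tilde x=(\int_0^{x_1}\sqrt{v''},x_2,\dots,x_p)$. We claim that every axis-parallel cube $\mathcal Q$ of side $a$ satisfies
$$P(\tilde X\in\mathcal Q,\ U(X)\ge t)\lessapprox a^qe^{-t}/\sqrt N\qquad(t\ge t_0).\tag{6}$$
Write $U=\sum_ju_j(x_j)$. The density of $\tilde X_j$ is $\lessapprox e^{-u_j}$. If $U\ge t$, then $u_j\ge t/p$ for some $j$. Condition on the other coordinates and put $b=\sum_{l\ne j}u_l$. Lemma B.1(2), which also covers Gaussian coordinates, gives
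$$P\{u_j\ge\max(t/p,\,t-b)\}\lessapprox e^{b-t}/\sqrt N.$$
The factor $e^b$ cancels the density of the other $q$ coordinates. Integrating over them and summing over $j$ proves (6).

By Lemma B.1(1), $|\tilde x_1|\lessapprox\sqrt{v(x_1)}$. Thus $\{U\le2N\}$ lies in a cube of side $\lessapprox\sqrt N$. Also $P(U>2N)\le N^Ce^{-7N/4}$, by Lemma B.1(3) with $\zeta=1/8$. So (6) implies
$$n'P(H\ge h)\lessapprox N^{q/2}e^{-h}\qquad(0\le h\le N/2).\tag{7}$$
Since $\Theta\sim q\log N$, all heights are at most $\Theta$ with probability tending to one. With probability at least $1-N^{-2}$, they are all at most $\bar h=(q+3)\log N$.

Consider an outer pair $x,y$ with heights at most $\bar h$. Strong convexity gives
$$\tfrac14\|x-y\|^2\le H(x)+H(y)-2H(m)\le H(x)+H(y)\le2\bar h.\tag{8}$$
This proves the second claim.

By (8), $v''$ varies by a factor at most $e^{\gamma\sqrt{8\bar h}}=N^{o(1)}$ between $x_1$ and $y_1$. Using $u''\ge v''$ in the same convexity argument gives $(\min v'')(x_1-y_1)^2\le8\bar h$, with the minimum taken over that interval. Hence $\tilde y$ lies in a cube of side $N^{o(1)}$ centered at $\tilde x$.

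By (6) and (7), for $0\le h,h'\le\bar h$, the expected number of such pairs with $H(x)\ge h$ and $H(y)\ge h'$ is at most
$$N^{q/2+o(1)}e^{-h-h'}.$$
If $\|x-y\|^2/2>(1+\eta)\Theta$, then (8) shows that the integer parts of the heights sum to at least $(1+\eta)\Theta/2-2$. There are $O(\bar h^2)$ choices for those integer parts. The expected number of these pairs is therefore at most $N^{-\eta q/2+o(1)}\to0$. ∎

### B.3 Bound All Tilts Simultaneously

We use two published results.

**(E1)** Composing a fixed monotone function with the affine functions on $\mathbb R^p$ gives a VC-subgraph class of index $O(p)$. For every probability measure $Q$ and $0<\epsilon\le1$, any subclass with envelope $F$ has $L_2(Q)$ covering number at most $(C/\epsilon)^{Cp}$ at radius $\epsilon\|F\|_{Q,2}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).

**(E2)** Suppose a pointwise measurable class of functions $0\le\phi\le F\le1$ has such covering numbers at most $(A_0/\epsilon)^\nu$, with $A_0\ge e$ and $\nu\ge1$. Let $\sup P\phi^2\le\sigma^2\le PF^2$ and $J=\log(A_0\|F\|_{P,2}/\sigma)$. Then, with probability at least $1-e^{-t}$,
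$$\sup_\phi\Big|\sum_{i\le n'}\{\phi(x_i)-P\phi\}\Big|\le C\Big\{\sqrt{n'\sigma^2(\nu J+t)}+\nu J+t\Big\}.$$
This combines Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) with Talagrand's inequality in the form of Bousquet (2002).

**Lemma B.3.** *With probability at least $1-2N^{-2}$, we have $W\le C_1\Theta$ and*
$$\mathcal V(\{1,\dots,n'\})\le\big(\sqrt{W/2}+C\big)^2.$$

*Proof.* **Step 1: truncation.** For each $\beta$, choose $c_\beta$ so that
$$\omega_\beta(x)=\min\{1,e^{\beta^{\rm T}x-c_\beta}\}$$
has mean $K/n'$. We claim that $\Psi_\beta=U-\log\omega_\beta$ is at least $t_0$ everywhere.

This is clear where $U\ge t_0$. At any other point $y$, we have $\omega_\beta\ge\omega_\beta(y)$ on a halfspace containing $y$. Lemma B.1(4) then gives
$$K/n'\ge\omega_\beta(y)e^{-U(y)}/(K\sqrt N),$$
which is the claim.

The function $\Psi_\beta$ is 1-strongly convex. Its minimizer $y_\beta$ therefore satisfies
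$$\tfrac12\|x-y_\beta\|^2\le H(x)-\log\omega_\beta(x)\quad\text{for all }x.\tag{9}$$

**Step 2: population spread.** Let $Y$ have law proportional to $\omega_\beta\,dP$. Its density is proportional to $e^{-\Psi_\beta}\sqrt{v''}$. Rotate $x_\perp$ so that $\beta\in\operatorname{span}(e_1,e_2)$. The remaining coordinates of $Y-y_\beta$ are standard normal and independent of the first two.

Let $V$ consist of the first two coordinates of $Y-y_\beta$. Strong convexity and integration by parts in these two coordinates give
$$E\|V\|^2\le E\{V^{\rm T}\nabla_{1,2}\Psi_\beta(Y)\}\le2+\tfrac\gamma2E\|V\|.$$
Hence $E\|V\|^2\le C_2:=4+\gamma^2/4$. For every unit vector $z$, it follows that
$$P\big[\omega_\beta(x)\{z^{\rm T}(x-y_\beta)\}^2\big]\le C_2K/n'.\tag{10}$$

**Step 3: sample spread.** Put $b=2C_1\Theta+1$, $\sigma^2=K/n'$ and $g_{\beta,z}(x)=\min[\{z^{\rm T}(x-y_\beta)\}^2,N^2]$. Consider the class of all functions
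$$\omega_\beta\qquad\text{and}\qquad\min(1,\omega_\beta g_{\beta,z}/b).$$
By (10), their second moments are at most $\sigma^2$. By (9), both $\omega_\beta$ and $\omega_\beta\|x-y_\beta\|^2$ are at most $e^H$. Thus $F=\min\{1,\max(e^H,\sigma)\}$ is an envelope. The class is pointwise measurable, being a subfamily of a family that is continuous in finitely many parameters.

Apply (E1) to the $\omega_\beta$, and to the affine functions clipped to $[-N,N]$, whose squares include the $g_{\beta,z}$. We have
$$\|\omega g-\omega'g'\|_{Q,2}\le N^2\|\omega-\omega'\|_{Q,2}+\|F(g-g')\|_{Q,2}.$$
Covering the $g$'s under the measure proportional to $F^2dQ$ shows that (E2) applies with $A_0=CN^2$ and $\nu=Cp$.

Since $F\le1$, we always have $J=O(N)$. For fixed $p$, Lemma B.1(3) gives
$$PF^2\le\sigma^2+Pe^{(1-1/N)H}\le N^C\sigma^2,$$
so $J=O(\log N)$. In both cases $b^2(\nu J+\log N)=o(K)$. By (E2), all deviations are at most $K/(2b)$, except with probability $N^{-2}$.

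Work on this event and on $\{W\le C_1\Theta\}$. At every sample point, (9) gives
$$\omega_\beta\|x-y_\beta\|^2\le2W+2\omega_\beta\log(1/\omega_\beta)\le b.$$
So the truncation of $\omega_\beta g_{\beta,z}/b$ at one has no effect on the sample. If $\|x-y_\beta\|\ge N$, the left side is at most $N^2e^{C_1\Theta-N^2/2}\le1/n$, by (2) and (9). Removing the truncation at $N^2$ therefore adds at most one to the sum of $\omega_\beta g_{\beta,z}$. We conclude that, simultaneously for all $\beta$ and unit $z$,
$$\sum_i\omega_\beta(x_i)\ge K/2,\qquad\sum_i\omega_\beta(x_i)\{z^{\rm T}(x_i-y_\beta)\}^2\le(C_2+1)K.\tag{11}$$

**Step 4: collapse.** Fix $\beta$, with its untruncated weights $\pi_i$. Move every point with $\omega_\beta(x_i)<1$ to $y_\beta$, keeping its weight. Such a point has $\pi_i\le2\omega_\beta(x_i)/K$. By (11), the move changes the standard deviation in any direction by at most $\sqrt{2C_2+2}$.

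By (9), every unmoved point is within $\sqrt{2W}$ of $y_\beta$. On the segment between two unmoved points, $\omega_\beta=1$, so $U=\Psi_\beta\ge t_0$. They form an outer pair and are within $\sqrt{2W}$ of each other. The new configuration thus has diameter at most $\sqrt{2W}$, and standard deviation at most $\sqrt{W/2}$ in every direction. ∎

### B.4 Sum over Risk Sets

Order the subjects by their exit times $\min(T_i,T_i^c)$, breaking ties with independent uniform variables. Almost surely, no event time is tied. Let $\mathcal R^{(j)}$ be the set remaining after $j$ exits, and let $a_j$ be the value of $\Lambda_0$ at the $j$th exit time, with $a_j=0$ for $j=0$. An event at exit $j+1$ has risk set $\mathcal R^{(j)}$.

Given the first $j$ exits, the covariates in $\mathcal R^{(j)}$ are independent, with density proportional to
$$\exp\{-\|x\|^2/2-a_je^{\gamma x_1}\}.$$
Censoring and tie-breaking contribute only factors that do not depend on $x$.

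Let $\bar F(a)=E\exp(-ae^{\gamma x_{11}})$, where $x_{11}$ is standard normal. Call $j$ *regular* if
$$n-j\ge n/N^2,\qquad a_j\ge N^{-2},\qquad\bar F(a_j)\ge N^{-3}.$$
Only $O_P(n/N^2)$ events have an irregular index. This is clear for the first condition. At most $1+\#\{i:\Lambda_0(T_i)<N^{-2}\}$ events violate the second, and $P(\Lambda_0(T_i)<a)\le ae^{\gamma^2/2}$. An event violating the third has $\bar F(\Lambda_0(T_i))<N^{-3}$, and $\bar F(\Lambda_0(T_i))$ is uniform on $(0,1)$.

For regular $j$, let $s_0$ minimize $s^2/2+a_je^{\gamma s}$. Translation by $-s_0e_1$, which does not affect $\mathcal V$, gives the law of B.1 with
$$B=a_j\gamma^2e^{\gamma s_0}=\gamma|s_0|.$$
Strong convexity gives $\bar F(a_j)\le e^{-s_0^2/2}$. Thus $|s_0|\le\sqrt{6\log N}$, and (4) holds.

With probability tending to one, the whole sample has squared diameter at most $C_3N$, and then every $\mathcal V(\mathcal R^{(j)})\le C_3N$. On this event, irregular indices contribute $o_P(n)$ to $\sum_s\mathcal V(\mathcal R_s)$. Lemmas B.2 and B.3 give, uniformly over regular $j$,
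$$E\Big[\big\{\min(\mathcal V(\mathcal R^{(j)}),C_3N)-(1+\eta)\Theta/2\big\}_+\ \Big|\ \text{first }j\text{ exits}\Big]=o(\Theta).$$
Summing over regular $j$ and applying Markov's inequality, we obtain
$$L^*\le\sum_s\mathcal V(\mathcal R_s)\le(1+\eta)k\Theta/2+o_P(n\Theta).$$
Since $k/n\to\kappa>0$ and $\eta$ is arbitrary, the upper bound follows. ∎

## C Proof of the Lower Bounds

We may assume that $q/N$ is bounded or tends to infinity. Fix a sufficiently small $\eta>0$. For a pair $x,y$, write $d=(x-y)/2$ and $m=(x+y)/2$, and let $\alpha$ be the angle between $x$ and $y$.

### C.1 Many Long Edges

**Lemma C.1.** *There are $G\to\infty$ fixed disjoint groups of subjects of equal size, with $G/p\to\infty$ if $p=o(n)$, and a rule selecting at most one pair from each group. The rule uses only the covariates of that group and is invariant under orthogonal maps. It has these properties.*

1. *Each group yields a pair with probability tending to one.*
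2. *Selected pairs have $\|d\|^2\ge(1-2\eta)\Theta/2$ and $\alpha\le\pi-c$, for a constant $c>0$. If $p$ is fixed, then $\alpha\to0$ uniformly.*
3. *With probability tending to one, all selected pairs are edges of the whole sample.*

*Proof.* Suppose the line through a pair is at distance at least $r$ from zero. Take the hyperplane that contains the line and is normal to the point of the line nearest zero. Say that another point *spoils* the pair if it lies on or beyond this hyperplane. An independent Gaussian point does so with probability at most $e^{-r^2/2}/r$. An unspoiled pair is an edge.

If $q/N\to\infty$, then $\Theta\sim p$. Use $\lfloor n/2\rfloor$ groups of size two. Select a pair if it meets the length condition, has $\alpha\le2\pi/3$, and spans a line at distance at least $\sqrt p/2$ from zero. The law of large numbers gives property 1. A union bound gives property 3, since $n^2e^{-p/8}\to0$.

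Now suppose $q=O(N)$. Take $G=p\lceil\Theta\rceil$ groups of size $\lfloor n/G\rfloor$, so that $\log G=o(\Theta)$. Let $r_0$ solve $ne^{-r_0^2/2}/r_0=G^{-2}$. Then $r_0^2\sim2N$. Put
$$r^2=\max(r_0^2,q/2),\qquad\tau_-=(1-\eta)\tau,\qquad\delta=q\tau_-/2,\qquad R^2=r^2+\delta+3.$$
Call a pair in one group a *candidate* if
$$\|x\|^2,\|y\|^2\in[R^2,R^2+1],\qquad R^2\sin^2(\alpha/2)\in[\delta-1,\delta].$$
For a candidate,
$$\|d\|^2=\tfrac14(\|x\|-\|y\|)^2+\|x\|\|y\|\sin^2(\alpha/2)\in[\delta-1,\delta+2].$$
Also $\|m\|^2\ge r^2+1$ and $|m^{\rm T}d|\le1/4$. The squared distance from its line to zero is therefore $\|m\|^2-(m^{\rm T}d)^2/\|d\|^2\ge r^2$. The ratio $\delta/r^2$ is bounded, and tends to zero for fixed $p$. So candidates satisfy property 2.

Let $P_1$ be the probability of the norm condition for one point, and $P_2$ that of the angle condition. The variable $\sin^2(\alpha/2)$ is $\operatorname{Beta}(q/2,q/2)$ and independent of the norms. Using $\delta\ge q/4$, the chi-square and beta densities give
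$$P_1\ge c\,\frac{R^{q-1}e^{-R^2/2}}{2^{p/2}\Gamma(p/2)},\qquad P_2\ge c\,\frac{\Gamma(q)}{\Gamma(q/2)^2}\,\frac{(\delta r^2)^{q/2-1}}{R^{2q-2}}.$$
By the duplication formula and $\Gamma(q)\le C(q/e)^q$,
$$P_1^2P_2\ge c\,\frac{2^q(\delta r^2)^{q/2-1}e^{-r^2-\delta}}{\Gamma(q)}\ge\frac c\delta\cdot\frac{e^{-r^2}}{r^2}\Big(\frac{2er^2}{q}\Big)^{q/2}\cdot e^{-q\mathcal I(\tau_-)/2}.$$

Multiply the middle factor by $n^2$. If $r=r_0$, the result is $G^{-4}\{e\xi(1+o(1))\}^{q/2}$, and in this case $\xi\ge1-o(1)$. If $r^2=q/2$, the result is $(2/q)e^{q\xi/2}$. Both are at least $e^{q\psi(\xi)/2-o(\Theta)}$. Hence the expected number $\mu$ of candidates in a group satisfies
$$\mu\ge\exp\big[\tfrac q2\{\eta\tau+\log(1-\eta)\}-o(\Theta)\big]\to\infty.$$
Here we used that $\tau$ is bounded away from one and $\eta$ is small.

In particular, $nP_1/G\to\infty$, so the number of points in a group meeting the norm condition concentrates around its mean. Given the norms, the angle conditions are pairwise independent, by rotation invariance. Chebyshev's inequality shows that the group has at least $\mu/2$ candidates with probability tending to one.

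The expected number of candidates spoiled within their group is at most $\mu G^{-2}$. So, with probability tending to one, some candidate is not spoiled within its group. Select the first such pair in lexicographic order. The points outside the group are independent of this selection, and spoil it with probability at most $G^{-2}$. A union bound over the groups gives property 3. ∎

### C.2 Survival of the Endpoints

Choose $t_\eta$ with $P(t_\eta<T_i\le T_i^c)=\eta\kappa/2$. With probability tending to one, at least $(1-\eta)k$ events occur by time $t_\eta$.

The variable $\mathcal E_i=\Lambda_0(T_i)e^{\gamma x_{i1}}$ is standard exponential and independent of $x_i$. *Mark* subject $i$ if $\mathcal E_i>\Lambda_0(t_\eta)$ and $T_i^c\ge t_\eta$. Marks are independent of the covariates and have a fixed positive probability. A marked subject with $x_{i1}\le0$ is still at risk at $t_\eta$.

*Retain* a selected pair if both subjects are marked and have nonpositive first coordinates. Given $\alpha$, the sign condition has probability $(\pi-\alpha)/(2\pi)$, by orthogonal invariance. This is bounded below, so at least $cG$ pairs are retained with probability tending to one.

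Write $w=d/\|d\|$. By Lemmas 2.1 and C.1, with probability tending to one, every majorizer satisfies
$$M\succeq L_\eta ww^{\rm T}\ \text{ for every retained pair},\qquad L_\eta=(1-\eta)(1-2\eta)k\Theta/2.\tag{12}$$

### C.3 Proof of Theorem 3.1

By (12), $L^*\ge L_\eta$. Together with Appendix B, this gives $L^*\sim k\Theta/2$.

Lemma C.1 gives $\ell_n^2\ge(2-o_P(1))\Theta$. The proof of Lemma 2.1 gives $\ell_n^2/4\le\mathcal V(\{1,\dots,n\})$. This is at most $(1+o_P(1))\Theta/2$: use the diameter bound if $q\ge4N$, and otherwise use Lemmas B.2 and B.3 with $\gamma=B=0$ and $n'=n$. ∎

### C.4 Proof of Theorem 3.2

Condition on which groups yield retained pairs. Their directions $w$ are independent and identically distributed. Before retention, a selected direction is uniform on the sphere, and retention has probability bounded below. Thus $w$ has bounded density with respect to the uniform law. It follows that $\sqrt p\,w$ is uniformly sub-Gaussian, and that $S=pE(ww^{\rm T})$ satisfies $cI\preceq S\preceq CI$.

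We claim that $(\det S)^{1/p}\to1$. Invariance under orthogonal maps fixing $e_1$ gives $S=\operatorname{diag}(s_1,s_2,\dots,s_2)$, with $s_1+qs_2=p$. If $p\to\infty$, then $s_2\to1$ and the claim follows.

If $p$ is fixed, the first coordinates of a selected pair have opposite signs with conditional probability $\alpha/\pi\to0$. Reflection through the origin exchanges "both negative" with "both positive" and preserves $ww^{\rm T}$. Hence $S\to I$, which again gives the claim.

For independent, uniformly sub-Gaussian vectors, the sample second-moment matrix is consistent in operator norm when the number of vectors divided by $p$ tends to infinity (Vershynin, 2018, Theorem 4.7.1). Since $G/p\to\infty$, the average $\hat S$ of $pww^{\rm T}$ over retained pairs satisfies $\|\hat S-S\|\to0$ in probability. So $(\det\hat S)^{1/p}\to1$ in probability.

With probability tending to one, the retained directions therefore span $\mathbb R^p$, and (12) makes every majorizer positive definite. Then (12) is equivalent to $L_\eta w^{\rm T}M^{-1}w\le1$. Averaging over retained pairs and applying the arithmetic-geometric mean inequality gives
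$$1\ge\frac{L_\eta}{p}\operatorname{tr}(M^{-1}\hat S)\ge L_\eta\Big(\frac{\det\hat S}{\det M}\Big)^{1/p}$$
for all majorizers simultaneously. Hence $L^{\det}\ge(1-o_P(1))L_\eta$. Since $L^{\det}\le L^*$ and $\eta$ is arbitrarily small, the theorem follows. ∎

## D Proofs of the Corollaries

*Corollary 3.3.* For every majorizer $M$ and every $\beta$,
$$\lambda_{\min}\{M^{-1}\nabla^2f(\beta)\}\le\Big\{\frac{\det\nabla^2f(\beta)}{\det M}\Big\}^{1/p}\le\frac{kA(\beta)}{L^{\det}}.$$
Theorem 3.2 gives the first claim. Next,
$$\operatorname{tr}\nabla^2f(\beta)\le\sum_s\sum_{i\in\mathcal R_s}\pi_i\|x_i\|^2,$$
where the weights are computed within each risk set. At $\beta=\theta$, they are the conditional probabilities of being the subject who fails. The right side then has expectation $E\sum_{s\in\mathcal D}\|x_s\|^2\le np$, so $A(\theta)=O_P(1)$. For any $\beta$, it is at most $k\max_i\|x_i\|^2$, which is $(1+o_P(1))kp$ when $p/N\to\infty$. ∎

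*Corollary 3.4.* Since $\log p=o(N)$, we have $\max_{i,j}|x_{ij}|\le(1+o_P(1))\sqrt{2N}$. When $\gamma=0$, the last $\lceil n/N\rceil$ subjects to exit have independent standard normal covariates. They belong to all but $o(n)$ risk sets.

For fixed $0<\eta<1$, their values in every coordinate reach both above $\sqrt{2(1-\eta)N}$ and below its negative, except with probability at most $2p\exp(-n^{\eta/2})$. Hence $m_j^*\sim2kN$, uniformly in $j$. Both claims now follow from Theorem 3.1 and the identity $\Theta/(4N)=\tau/\xi$. ∎
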